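# Trading Logarithmic Redundancy for Communication: One-Round Training of Smooth Models at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much redundant storage allows $p$ workers to obtain the result of centralized training in a single round of communication. We answer this question for real-valued data and smooth losses, with $p$ fixed and the target error $\epsilon$ tending to zero. A total storage of $\ln p+2$ times the size of the data suffices. Each worker stores a code of the digits of the data, trains once on the perturbed data set that its code defines, and sends its model. A fixed linear combination of these models is within $\epsilon$ of the centralized model. This holds for every training procedure whose output is $p$ times continuously differentiable in the data, including any fixed number of SGD steps on a sufficiently smooth non-convex loss.

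Conversely, every deterministic one-round first-order scheme needs redundancy $\ln p-O(\ln\ln p)$, whatever storage code it uses, when the dimension is at least twice the number of models queried and at most $\epsilon^{-o(1)}$. In the same model, replicating samples fails unless one worker holds all of them. Our scheme saves storage and communication, but not local computation.

## 1. Introduction

We consider training a model $\mathbf x\in\mathbb R^d$ on a data set $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_N)$, with $\mathbf z_i\in[0,1)^m$, through the possibly non-convex objective

$$F(\mathbf x;\mathbf Z)=\frac1N\sum_{i=1}^N f_i(\mathbf x,\mathbf z_i).\tag{1}$$

If each of $p$ workers stores a fraction $\gamma=1/p$ of the data, synchronous SGD communicates at every step. If $\gamma=1$, no coordination is needed.

Haddadpour et al. (2019) proposed redundancy-infused SGD (RI-SGD) to exploit the range in between. In their experiments, a small overlap between the workers closes much of the gap to synchronous SGD, even when the models are combined only once. Their analysis does not reach this regime. It has a residual term proportional to $1-\gamma$, and it gives linear speedup with $\gamma$ close to one and about $p^{3/2}\sqrt T$ rounds for $T$ steps. This leaves a basic question:

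*How much of the data must each worker store for one round to give the same model as centralized training?*

Each step of training depends on all the data through all earlier steps, so one might expect that some worker must store nearly everything. We show that at high accuracy the answer is $\gamma\approx(\ln p)/p$. The idea is to divide the precision of the data among the workers.

Two workers already show the effect. Write every data entry with four digits $a_1,\dots,a_4$ in a large base $B$. Worker $j$ stores the three numbers $a_1$, $a_2$ and $a_3+ja_4$. It trains on the entries $y(j)$, where

$$y(\lambda)=a_1B^{-1}+a_2B^{-2}+(a_3+\lambda a_4)B^{-3}.$$

The last term is $O(B^{-2})$, so the trained model is affine in $\lambda$ up to an error $O(B^{-4})$. The true entry is $y(1/B)$. Extrapolation therefore gives four-digit accuracy from about three digits per worker.

Our contributions are as follows. In each, the redundancy is measured as $\epsilon\to0$ with $p$ fixed.

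- We give a one-round scheme with redundancy at most $\ln p+2$ for every sufficiently smooth training procedure (Theorem 3.1). It needs no convexity, no similarity between samples and no bound on gradient correlations.
- We prove a lower bound of $\ln p-O(\ln\ln p)$ for arbitrary storage codes, in a deterministic first-order oracle model in high dimension (Theorem 4.1). It holds for strongly convex minimization and also for just two steps of gradient descent. Thus compressing two steps into one round costs asymptotically as much as compressing any fixed number of steps.
- For a fixed number of SGD steps, $2R-1$ rounds reduce the redundancy to $1+(\ln p+2)/R$ (Theorem 5.1).

**Scope.** Every worker processes a perturbed version of every sample, so there is no speedup in computation. The smoothness assumption excludes ReLU networks, and there is no gain for data that have only a few bits per entry. The results describe the limit of the trade-off between storage and rounds at high accuracy. We make no claim about performance at ordinary machine precision.

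## 2. Notation and Setting

Table 1. Summary of notation.

| Symbol | Meaning |
|---|---|
| $p$, $k$ | Number of workers, and number that must respond |
| $n=Nm$ | Number of real entries in the data set |
| $\ell=\lceil\log_2(1/\epsilon)\rceil$ | Target precision in bits, for $0<\epsilon<1$ |
| $W_j$, $M$ | String stored by worker $j$, and its length in bits |
| $\gamma=M/(n\ell)$ | Data budget of a worker |
| $\rho=p\gamma$ | Redundancy |
| $G:\mathbb R^n\to\mathbb R^d$ | Training map, from data set to trained model |

Storing the data once to accuracy $\epsilon$ corresponds to $\rho=1$. The norm $\|\cdot\|$ is Euclidean, and $W_U=(W_j)_{j\in U}$.

The placement $\mathbf Z\mapsto(W_1,\dots,W_p)$ is fixed before the loss is chosen, since otherwise it could simply store the answer. In a *one-round scheme*, each worker then computes alone and sends one message to a server, which outputs a model. Discrete labels may be regarded as part of $f_i$. Replicating them takes a number of bits that does not depend on $\epsilon$.

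**Assumption 1** ($(k,\Lambda)$-smoothness at $\mathbf Z$). *We have $\Lambda\ge1$, the map $G$ is $C^k$ on the ball $\|\mathbf Y-\mathbf Z\|_\infty<1/\Lambda$, and on this ball*

$$\|D^tG(\mathbf Y)[\mathbf v_1,\dots,\mathbf v_t]\|\le t!\,\Lambda^t\prod_{a=1}^t\|\mathbf v_a\|_\infty,\qquad 1\le t\le k .$$

Every map that is $C^k$ near $\mathbf Z$ satisfies this for some $\Lambda$.

## 3. Digit-coded Training

Let $2\le k\le p$. Let $w$ be the least multiple of $k^2$ with

$$w\ge\ell+k\log_2(8p^2\Lambda),\tag{2}$$

and put $B=2^{w/k^2}$. We encode each data entry separately, using its first $k^2$ digits $a_1,\dots,a_{k^2}$ in base $B$.

For $0\le u<k$, *layer* $u$ consists of the digits $a_{uk+1},\dots,a_{uk+k}$. We cut it into $\lceil k/(u+1)\rceil$ *runs*, each of at most $u+1$ consecutive digits. To a run $a_h,\dots,a_{h'}$ we attach the polynomial

$$P_h(\lambda)=a_h+a_{h+1}\lambda+\dots+a_{h'}\lambda^{h'-h}.$$

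Entry by entry, we define the vectors

$$\mathbf v_u(\lambda)=\sum_{\text{runs } h\text{ of layer }u}B^{-h}P_h(\lambda),\qquad \mathbf Y(\lambda)=\sum_{u=0}^{k-1}\mathbf v_u(\lambda).\tag{3}$$

Then $\mathbf v_u$ has degree at most $u$, and $\mathbf Y(1/B)$ is $\mathbf Z$ truncated to $w$ bits. Deeper layers are compressed more, because they influence $G$ only through terms of lower order.

> **Algorithm 1: Digit-coded training**
>
> 1. Worker $j\in\{1,\dots,p\}$ stores the integer $P_h(j)$ for every run of every entry.
> 2. It runs the unmodified training procedure on $\mathbf Y(j)$ and sends a model $\mathbf x_j$ with $\|\mathbf x_j-G(\mathbf Y(j))\|\le2^{-w}$.
> 3. Given the replies of a set $J$ of $k$ workers, the server outputs
> $$\hat{\mathbf x}=\sum_{j\in J}\alpha_j\mathbf x_j,\qquad \alpha_j=\prod_{j'\in J\setminus\{j\}}\frac{1/B-j'}{j-j'}.$$

**Theorem 3.1.** *Under Assumption 1, Algorithm 1 satisfies $\|\hat{\mathbf x}-G(\mathbf Z)\|\le\epsilon$ for every set of $k$ responding workers. Each worker stores at most*

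$$\frac{\ln k+2}{k}\,\ell+O\big(k^2\log p+\log k\,\log\Lambda\big)\tag{4}$$

*bits per data entry, where the implied constant is absolute.*

Let $\mathcal F_r$ be the class of losses on $\mathbb R^d\times\mathbb R^m$ such that, for every $i$:

- $f_i$ is $\frac12$-strongly convex in $\mathbf x$, and $\|\nabla_{\mathbf x}f_i(\mathbf 0,\mathbf 0)\|\le2$;
- $\nabla_{\mathbf x}f_i$ is $C^r$ in $(\mathbf x,\mathbf z)$, and its derivatives of orders $1,\dots,r$ have operator norm at most $2$.

**Corollary 3.1.1.** *Fix $p\ge2$, and let every $\nabla_{\mathbf x}f_i$ be $C^p$ in $(\mathbf x,\mathbf z)$. As $\epsilon\to0$, one round with redundancy $\rho\le\ln p+2+o(1)$ gives each of the following to within $\epsilon$.*

*(a) The result of $T$ steps of SGD, for a fixed and possibly non-convex loss, and fixed $T$, initial point, step size and mini-batch schedule.*

*(b) The limit $\mathbf x^*$ of gradient descent with step size $\eta$ on a fixed and possibly non-convex instance, provided the limit exists and $0\prec\eta\nabla^2F(\mathbf x^*)\prec2I$.*

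*(c) The minimizer of (1), uniformly over $\mathcal F_p$, provided $\log m=o(\ell)$. Each worker takes $O_p(\ell)$ gradient steps.*

**Remark 1.** The length and conditioning of the run enter (4) only through $\log\Lambda$. For $k=p$, the first term dominates once $\ell\gg p^3+p\log\Lambda$. On an unstable non-convex run, $\log\Lambda$ can grow in proportion to $T$. Parts (a) and (b) are therefore not worst-case guarantees over instances that change with $\epsilon$.

**Remark 2.** Taking $k<p$ tolerates any $p-k$ node failures. For example, half of the workers may fail while the redundancy remains $O(\log p)$.

## 4. Optimality of Logarithmic Redundancy

We now allow arbitrary measurable placements and local procedures. The loss is available through a first-order oracle, which returns the value and gradient of $f_i$ at any chosen $(i,\mathbf x,\mathbf z)$.

**Assumption 2.** *The one-round scheme is deterministic. The adaptive oracle calls of each worker involve at most $Q\ge1$ distinct models $\mathbf x$, with no restriction on $i$ and $\mathbf z$. In addition, one of the following holds:*

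*(i) the server makes no oracle calls, and the messages are unrestricted;*

*(ii) the server makes at most $2^d$ oracle calls, and the messages have fixed lengths totalling at most $n\ell/(2r\ln p)$ bits.*

Option (ii) lets the server evaluate the loss. Its bound on the messages prevents the workers from uploading the data set, but admits messages of $O(d\ell)$ bits when $N$ is large.

**Theorem 4.1.** *Fix $p\ge3$, $r\ge1$ and $N\ge1$. Let $\epsilon\to0$, with $m=d\ge2pQ$ and $\log d=o(\ell)$. Suppose that a scheme obeying Assumption 2 outputs a point within $\epsilon$ of the minimizer of (1), for every data set and every loss in $\mathcal F_r$. Then for all sufficiently small $\epsilon$:*

*(a) $\rho\ge\ln p-C\ln\ln p$, where $C$ is an absolute constant;*

*(b) the string stored by some worker depends on every sample.*

*Both conclusions also hold if the target is the second iterate of gradient descent from $\mathbf 0$ with step size $1$.*

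Part (b) shows that replicating whole samples, as RI-SGD does, requires some worker to hold the entire data set. Combining part (a) with Corollary 3.1.1 gives our main conclusion.

**Corollary 4.1.1.** *In the setting of Theorem 4.1, let $r\ge p$ and $Q\ge C_p\ell$ for a sufficiently large $C_p$. For either target, the least redundancy $\rho^*$ of a one-round scheme satisfies*

$$\ln p-C\ln\ln p\ \le\ \rho^*\ \le\ \ln p+2+o(1)\qquad(\epsilon\to0).$$

**Remark 3.** If any $k\ge3$ workers must suffice, Theorem 4.1 can be applied to $k$ of them. In this model the coefficient of $\ell$ in (4) is therefore optimal up to a factor that tends to one as $k$ grows, for every $p\ge k$.

## 5. More Rounds and Lower Precision

With a few more rounds, the additional storage can be a small fraction of the data. Between rounds, the server may broadcast to the workers.

**Theorem 5.1.** *In the setting of Corollary 3.1.1(a), let every $\nabla_{\mathbf x}f_i$ be $C^{p+1}$ and let $p$ divide $N$. For each fixed $R\ge1$, the whole SGD trajectory can be computed to within $\epsilon$ in $2R-1$ rounds, with messages of $T$ vectors and redundancy*

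$$\rho\le1+\frac{\ln p+2}{R}+o(1)\qquad(\epsilon\to0).$$

An additional fraction $\mu\le1$ of storage thus gives $O((\log p)/\mu)$ rounds for any fixed $T$. We do not prove a matching lower bound for $R>1$.

The term $k^2\log p$ in (4) can be removed if local computation is free.

**Theorem 5.2.** *Let Assumption 1 hold with $2\le k\le p$ and $\|G(\mathbf Z)\|\le\Lambda$. Suppose the workers can compute Taylor coefficients of $G$. Put $b=\ell/k+\log_2(ndp\Lambda)$. Then any $k$ workers determine $G(\mathbf Z)$ to within $\epsilon$ in one round. Each stores $O(b\log k)$ bits per data entry and sends $O(db)$ bits.*

For $k=p$, this gives redundancy $O(\log p)$ as soon as $\ell\ge p\log_2(ndp\Lambda)$. The total upload is then $O(d\ell)$ bits, the size of a constant number of models. This scheme is outside the oracle model of Section 4, and its local computation can be exponential in $k$.

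## 6. Comparison with Related Schemes

Table 2. Rounds and storage. The last two rows hold as $\epsilon\to0$ and give no speedup in computation.

| Strategy | Rounds | Budget $\gamma$ | Guarantee |
|---|---|---|---|
| Synchronous SGD | $T$ | $1/p$ | Centralized run |
| One-shot averaging | $1$ | $1/p$ | Statistical accuracy, for convex losses and i.i.d. data |
| RI-SGD, $\tau$ local steps | $T/\tau$ | Any | Stationarity, with a residual proportional to $1-\gamma$ |
| Modular arithmetic | $1$ | About $t/p$ | Integer polynomials of degree $t$ |
| Theorem 3.1 | $1$ | $(\ln p+2)/p$ | Any smooth training map |
| Theorem 5.1 | $2R-1$ | $\frac1p\big(1+\frac{\ln p+2}{R}\big)$ | Centralized run |

**Local updates.** Local SGD reduces the frequency of averaging (Stich, 2019), and RI-SGD adds overlap between the workers. One-shot averaging reaches statistical accuracy when the local samples are large enough (Zhang et al., 2013), but it does not reproduce the centralized solution. Arjevani and Shamir (2015) prove lower bounds for one and several rounds when each worker holds only its own function. Lee et al. (2017) also allow additional randomly assigned samples. These lower bounds concern uncoded data, whereas Theorem 4.1 covers every storage code.

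**Coded computing.** Gradient coding protects one gradient computation against failures by replication (Tandon et al., 2017). Lagrange coded computing evaluates a polynomial on several inputs by restricting it to a curve, with an overhead that grows with its degree (Yu et al., 2019; see also Rudow et al., 2020). The degree of a training map is typically exponential in $T$, even for a polynomial loss. Schemes for general functions have errors that decay polynomially in the number of workers (Jahani-Nezhad and Maddah-Ali, 2023; Moradi et al., 2024). All these curve-based methods compress across separate inputs. Here there is only one input, the entire data set.

**Techniques.** Reading digits as polynomial coefficients is the idea behind Toom–Cook multiplication. Dividing precision among processors is classical in modular arithmetic (von zur Gathen and Gerhard, 2013), which we use in Theorem 5.2. Jeong et al. (2021) discard numerically small terms of high degree to improve coded matrix multiplication, and theirs is the closest coding idea that we know. Protecting significant layers more strongly, and the entropy chain in our lower bound, come from priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung and Zhang, 1999). In those problems, partial recovery by small groups is a requirement. We prove that one-round optimization forces it. Lemma B.4 uses a coupling in the style of Marton (1986), and Theorem 5.1 uses iterative refinement (Wilkinson, 1963).

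## 7. Conclusion

For smooth training at high accuracy, redundancy about $\ln p$ makes one round sufficient, and deterministic first-order schemes in high dimension cannot do with less. Three questions remain open: whether the lower bound extends to randomized schemes or to workers with a full description of the loss, whether Theorem 5.1 is tight, and whether the workers can also share the computation.

## A. Proof of Theorem 3.1

The proof rests on a Taylor expansion in which layer $u$ is given weight $u$. All lemmas are proved in Appendix C.

**Lemma A.1.** *Let Assumption 1 hold and let $0<\theta\le1/(4\Lambda)$. Suppose $\|\mathbf v_0-\mathbf Z\|_\infty\le\theta$ and $\|\mathbf v_u\|_\infty\le\theta^u$ for $1\le u<k$. Define*

$$\mathcal T=G(\mathbf v_0)+\sum_{t=1}^{k-1}\frac1{t!}\sum_{\substack{u_1,\dots,u_t\ge1\\u_1+\dots+u_t<k}}D^tG(\mathbf v_0)[\mathbf v_{u_1},\dots,\mathbf v_{u_t}].$$

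*Then $\big\|G\big(\sum_{u=0}^{k-1}\mathbf v_u\big)-\mathcal T\big\|\le2(2\Lambda\theta)^k$.*

Put $\theta=2pB^{-k}=2p\,2^{-w/k}$. By (2), $\theta\le1/(4\Lambda)$. The vector $\mathbf v_0$ in (3) does not depend on $\lambda$ and is within $B^{-k}$ of $\mathbf Z$. For $|\lambda|\le p$ and $u\ge1$,

$$\|\mathbf v_u(\lambda)\|_\infty\le(u+1)p^u\sum_{h>uk}(B-1)B^{-h}\le(2p)^uB^{-uk}=\theta^u.$$

Lemma A.1 therefore gives

$$\|G(\mathbf Y(\lambda))-\mathcal T(\lambda)\|\le\xi\triangleq2(4p\Lambda)^k2^{-w},\qquad|\lambda|\le p.\tag{5}$$

Since $\deg\mathbf v_u\le u$, the polynomial $\mathcal T(\lambda)$ has degree less than $k$. Hence $\sum_j\alpha_j\mathcal T(j)=\mathcal T(1/B)$. The nodes are distinct integers, so

$$\sum_{j\in J}|\alpha_j|\le\sum_{a=0}^{k-1}\frac{p^{k-1}}{a!\,(k-1-a)!}\le(2p)^{k-1}.$$

**Final step.** We obtain

$$\|\hat{\mathbf x}-G(\mathbf Z)\|\overset{①}{\le}(2p)^{k-1}(\xi+2^{-w})+\xi+\Lambda2^{-w}\le(8p^2\Lambda)^k2^{-w}\overset{②}{\le}\epsilon,$$

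where ① uses (5) at the nodes and at $1/B$, together with $\|\mathbf Y(1/B)-\mathbf Z\|_\infty\le2^{-w}$, and ② follows from (2).

A stored integer of layer $u$ lies in $[0,B(2p)^u)$. The number of bits per entry is thus at most

$$\sum_{u=0}^{k-1}\Big\lceil\frac k{u+1}\Big\rceil\Big(\frac w{k^2}+u\lceil\log_22p\rceil\Big)\le\frac{\ln k+2}{k}\,w+2k^2\lceil\log_22p\rceil .$$

Substituting $w\le\ell+k\log_2(8p^2\Lambda)+k^2$ proves (4). □

### A.1. Proof of Corollary 3.1.1

We take $k=p$ and check that $\log\Lambda=o(\ell)$.

(a) The training map is a finite composition of $C^p$ maps. By compactness, one $\Lambda$ serves all $\mathbf Z\in[0,1)^n$.

(b) For all $\mathbf Y$ near $\mathbf Z$, the gradient step is a contraction of a fixed small closed ball around $\mathbf x^*$ into itself. The run on $\mathbf Z$ enters the interior of this ball after finitely many steps. By continuity, so does the run on every nearby $\mathbf Y$. Its limit $G(\mathbf Y)$ is the unique stationary point in the ball, and is $C^p$ in $\mathbf Y$ by the implicit function theorem.

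(c) Measure perturbations of the data in the norm $\max_i\|\mathbf y_i\|$, which is at most $\sqrt m\,\|\mathbf Y\|_\infty$. Differentiate $\nabla_{\mathbf x}F(G(\mathbf Y);\mathbf Y)=0$ a total of $t\le p$ times. This expresses $D^tG$ through the inverse Hessian, whose norm is at most $2$, the derivatives of $\nabla_{\mathbf x}F$, and lower derivatives of $G$. By induction, $D^tG$ is bounded in this norm by a constant depending only on $t$. So we may take $\Lambda=O_p(\sqrt m)$. Moreover $\|G(\mathbf Y(j))\|=O(\sqrt m)$, and gradient descent with step size $1/2$ reaches accuracy $2^{-w}$ in $O(w+\log m)=O_p(\ell)$ steps. □

## B. Proof of Theorem 4.1

We show that a random $1/q$ fraction of the workers must know about $\ell/q$ leading bits of the data. We then add up the storage that this forces over all $q$.

Put $\delta=1/\ln p$. Limits are taken as $\epsilon\to0$, and implied constants may depend on $p$, $r$ and $N$. Note that $n=Nd$ and $d\log d=o(n\ell)$.

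Let $\mathbf e$ be the first basis vector. For $\mathbf c\in(0,1]^N$, consider the losses

$$f_i^{\mathbf c}(\mathbf x,\mathbf z)=\tfrac12\|\mathbf x-\mathbf e-c_i\mathbf z\|^2 .$$

They belong to $\mathcal F_r$. The minimizer and the first two gradient iterates all equal

$$\mathbf x_{\mathbf c}=\mathbf e+\frac1N\sum_ic_i\mathbf z_i\in\mathbf e+[0,1)^d.$$

For a set $U$ of workers, let $A_{\mathbf c}(U)$ be the affine hull of the models that they query under $f^{\mathbf c}$. It is determined by $W_U$, and its dimension is at most $Q|U|\le d/2$. Define the *depth*

$$t_{\mathbf c}(U)=\max\{b\in\{1,\dots,\ell\}:\operatorname{dist}(\mathbf x_{\mathbf c},A_{\mathbf c}(U))\le2^{-b}\},$$

with value $0$ if there is no such $b$.

Let $b_0=\lfloor\delta\ell/r\rfloor$. We call $\mathbf Z$ *$\mathbf c$-hidden* if some sample is at distance more than $2^{-b_0}$ from every data point that the server queries under $f^{\mathbf c}$. A *cell of level $b$* is a half-open dyadic cube of side $2^{-b}$. We use four lemmas.

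**Lemma B.1.** *For each $\mathbf c$, the $\mathbf c$-hidden data sets have measure $1-o(1)$. If $\mathbf Z$ is $\mathbf c$-hidden and $U_1,\dots,U_q$ cover all workers, with $q\le p+1$, then*

$$\sum_{a=1}^qt_{\mathbf c}(U_a)\ge(1-\delta)\ell-O(1).$$

**Lemma B.2.** *Let $A\subseteq\mathbb R^d$ be an affine subspace of dimension at most $\nu\le d$, and let $0\le b'\le b$. Within a cell of level $b'$, the points at distance at most $2^{-b}$ from $A$ lie in at most $2^{\nu(b-b')+O(d\log d)}$ cells of level $b$.*

**Lemma B.3.** *Suppose $\rho\le\ln p$. There are a basis $\mathcal B\subset(0,1]^N$ of $\mathbb R^N$, taken from a finite list independent of $\epsilon$, and a set $E$ of data sets of measure $\Omega(1)$, with the following property. For all $\mathbf Z\in E$ and $\mathbf c\in\mathcal B$, the data set $\mathbf Z$ is $\mathbf c$-hidden, and $t_{\mathbf c}(V)<\delta\ell$ whenever $|V|\le\delta^2p/4$.*

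Write $U\sim\pi_q$ when each worker belongs to $U$ independently with probability $1/q$.

**Lemma B.4.** *Let $q\ge2$, and let $\mathcal A$ be a family of sets of workers with $\pi_q(\mathcal A)\ge\delta$. Then some $q$ members of $\mathcal A$, with repetitions allowed, cover all but at most $\sqrt{2pq\ln(1/\delta)}$ workers.*

**Part (a).** We may assume that $\rho\le\ln p$. By enlarging $C$, we may also assume that $p$ exceeds any given absolute constant. Put

$$\bar q=\Big\lfloor\frac{\delta^4p}{32\ln(1/\delta)}\Big\rfloor,\qquad b_q=\Big\lfloor\frac{(1-3\delta)\ell}{q}\Big\rfloor\quad(2\le q\le\bar q),\qquad b_{\bar q+1}=0 .$$

We claim that for $\mathbf Z\in E$, $\mathbf c\in\mathcal B$ and $2\le q\le\bar q$,

$$\Pr_{U\sim\pi_q}\big[t_{\mathbf c}(U)<b_q\big]<\delta .\tag{6}$$

Otherwise, Lemma B.4 gives $q$ sets of depth less than $b_q$ that leave at most $\delta^2p/4$ workers uncovered. By Lemma B.3, the uncovered set has depth less than $\delta\ell$. These $q+1$ sets cover all workers and have total depth at most $(1-2\delta)\ell$. For large $\ell$ this contradicts Lemma B.1.

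Now draw $\mathbf Z$ uniformly from $E$, and let $H$ denote entropy in bits. Let $S_q$ list the cells of level $b_q$ that contain the points $\mathbf x_{\mathbf c}$, $\mathbf c\in\mathcal B$. Then $S_q$ determines $S_{q+1}$, and $S_{\bar q+1}$ is constant.

Since $\mathcal B$ is a basis from a fixed list, these points have joint density at most $2^{O(d)}$. Hence $nb_q-O(d)\le H(S_q)\le nb_q$. With $\Delta_q=b_q-b_{q+1}$, this gives

$$H(S_q\mid S_{q+1})\ge n\Delta_q-o(n\ell).\tag{7}$$

Given $S_{q+1}$ and $W_U$, we can describe $S_q$ as follows. For each $\mathbf c$, one bit says whether $t_{\mathbf c}(U)\ge b_q$. If so, Lemma B.2 specifies the new cell with $Q|U|\Delta_q+O(d\log d)$ bits. If not, $d\Delta_q$ bits suffice. Using (6) and $Q\,\mathbb E|U|\le d/(2q)$, we get

$$\mathbb E_{U\sim\pi_q}H(S_q\mid S_{q+1},W_U)\le n\Delta_q\Big(\delta+\frac1{2q}\Big)+o(n\ell).\tag{8}$$

**Final step.** Define $h_q(S)=q\,\mathbb E_{U\sim\pi_q}H(W_U\mid S)$. Shearer's inequality (Chung et al., 1986) states that keeping each member of a finite family of discrete random variables with probability $\alpha$ keeps, in expectation, at least a fraction $\alpha$ of their joint entropy. Applied conditionally on $S$ with $\alpha=(q-1)/q$, it gives $h_q(S)\ge h_{q-1}(S)$. Therefore

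$$\begin{aligned}
pM\overset{①}{\ge}h_{\bar q}(S_{\bar q+1})&\overset{②}{\ge}\sum_{q=2}^{\bar q}\big[h_q(S_{q+1})-h_q(S_q)\big]\\
&=\sum_{q=2}^{\bar q}q\,\mathbb E_{U\sim\pi_q}I(W_U;S_q\mid S_{q+1})\\
&\overset{③}{\ge}n\sum_{q=2}^{\bar q}\Delta_q\Big((1-\delta)q-\frac12\Big)-o(n\ell),
\end{aligned}$$

where ① uses $H(W_U)\le|U|M$, ② uses $h_q(S_q)\ge h_{q-1}(S_q)$ and $h_2\ge0$, and ③ combines (7) and (8).

We have $\sum_q\Delta_q\le\ell/2$ and

$$\sum_qq\Delta_q=(1-3\delta)\,\ell\,\Big(1+\sum_{q=3}^{\bar q}\frac1q\Big)+O(1).$$

Dividing by $n\ell$ gives

$$\rho\ge(1-4\delta)\big(\ln\bar q-\tfrac12\big)-\tfrac14-o(1).$$

Finally, $\delta\ln\bar q\le1$, and $\ln\bar q\ge\ln p-5\ln\ln p$ for large $p$. This proves (a).

**Part (b).** Suppose that each $W_j$ does not depend on some sample. Take $\mathbf c=(1,\dots,1)$ and draw $\mathbf Z$ uniformly. Condition on all samples except one on which $W_j$ does not depend. Then $A_{\mathbf c}(\{j\})$ is fixed, while $\mathbf x_{\mathbf c}$ has density at most $N^d$. By Lemma B.2,

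$$\Pr[t_{\mathbf c}(\{j\})\ge b]\le2^{-db/2+O(d\log d)}.$$

So with probability $1-o(1)$, every single worker has depth less than $(1-\delta)\ell/(2p)$. This contradicts Lemma B.1 applied to the cover by singletons. □

## C. Proof of Lemmas

### C.1. Proof of Lemma A.1

Let $\mathbf v=\sum_{u\ge1}\mathbf v_u$, so that $\|\mathbf v\|_\infty\le2\theta$. The segment from $\mathbf v_0$ to $\mathbf v_0+\mathbf v$ stays within $3\theta<1/\Lambda$ of $\mathbf Z$. Hence the Taylor polynomial of degree $k-1$ at $\mathbf v_0$ has error at most $(2\Lambda\theta)^k$.

Expand this polynomial multilinearly. The terms missing from $\mathcal T$ are those of weight $\omega=u_1+\dots+u_t\ge k$. Each has norm at most $\Lambda^t\theta^\omega\le(\Lambda\theta)^\omega$, and at most $2^{\omega-1}$ tuples have weight $\omega$. Their total is at most $\frac12\sum_{\omega\ge k}(2\Lambda\theta)^\omega\le(2\Lambda\theta)^k$. □

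### C.2. Proof of Lemma B.1

Under option (i) of Assumption 2, every data set is hidden. Under option (ii), the messages determine the queries of the server. The data sets that are not hidden then have measure at most

$$2^{\delta n\ell/(2r)}\big(2^d\cdot2^{(1-b_0)d}\big)^N=o(1).$$

Now let $\mathbf z_i$ witness that $\mathbf Z$ is hidden, and write $t_a=t_{\mathbf c}(U_a)$. We may assume that all $t_a<\ell$, so $\mathbf x_{\mathbf c}$ is at distance more than $2^{-t_a-1}$ from $A_{\mathbf c}(U_a)$. There is then an affine function $\varphi_a$ that vanishes on $A_{\mathbf c}(U_a)$ and satisfies

$$\|\nabla\varphi_a\|\le1,\qquad\varphi_a(\mathbf x_{\mathbf c})=2^{-t_a-1}.$$

If the hull is empty, we take $\varphi_a=1/2$. Since $d>pQ$, there is also a unit vector $\mathbf u$ orthogonal to $\mathbf x-\mathbf x_{\mathbf c}$ for every model $\mathbf x$ queried by a worker.

Fix a smooth function $\psi$ with $\psi(0)=1$ that vanishes on $[1,\infty)$, and let $\chi(\mathbf v)=\psi(\|\mathbf v\|^2)$. The derivatives of $\chi$ have bounds independent of the dimension. Add to $f_i^{\mathbf c}$ the function

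$$\phi(\mathbf x,\mathbf z)=\kappa\,2^{-rb_0}\,\chi\big(2^{b_0}(\mathbf z-\mathbf z_i)\big)\,\chi(\mathbf x-\mathbf x_{\mathbf c})\,\langle\mathbf u,\mathbf x-\mathbf x_{\mathbf c}\rangle\prod_{a=1}^q\varphi_a(\mathbf x).$$

On its support, every affine factor is bounded by $2$. For a small constant $\kappa=\kappa(p,r)>0$, the derivatives of $\nabla_{\mathbf x}\phi$ of orders $1,\dots,r$ therefore have norm at most $1/2$. Also $\nabla\phi$ vanishes at $\mathbf x=\mathbf 0$, because $\|\mathbf x_{\mathbf c}\|\ge1$. So the new loss lies in $\mathcal F_r$.

At every query of a worker, two affine factors vanish: the inner product and some $\varphi_a$. Thus $\phi$ and $\nabla\phi$ vanish there. Near every query of the server, the factor in $\mathbf z$ vanishes. By induction over the oracle calls, the scheme gives the same output on the old and new losses.

The gradient of the new objective at $\mathbf x_{\mathbf c}$ has norm

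$$g=\frac\kappa N\,2^{-rb_0-q-\sum_at_a}.$$

This objective is $2$-smooth, so its minimizer is at distance at least $g/2$ from $\mathbf x_{\mathbf c}$. Its first gradient iterate is still $\mathbf x_{\mathbf c}$, so its second iterate is at distance $g$ from $\mathbf x_{\mathbf c}$. For either target, correctness on both losses forces $g\le4\epsilon$. Taking logarithms and using $rb_0\le\delta\ell$ proves the claim. □

### C.3. Proof of Lemma B.2

The projection of the cell onto $A$ lies in a ball of $A$ of radius $\sqrt d\,2^{-b'}$. This ball has a $2^{-b}$-net of size at most $(3\sqrt d\,2^{b-b'})^\nu$. Every point in question is within $2\cdot2^{-b}$ of the net, and a ball of that radius meets at most $5^d$ cells of level $b$. □

### C.4. Proof of Lemma B.3

Let $K=N2^p$. Fix $NK$ vectors $(\vartheta,\vartheta^2,\dots,\vartheta^N)$ with distinct $\vartheta\in(0,1]$. Any $N$ of them form a basis. Split them into $K$ disjoint bases.

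Fix a set $V$ with $|V|\le\delta^2p/4$, and fix any $N$ of the vectors. Since $\rho\le1/\delta$, the string $W_V$ has at most $\delta n\ell/4$ bits. Each value of this string fixes the hulls $A_{\mathbf c}(V)$. For uniform $\mathbf Z$, the $N$ points $\mathbf x_{\mathbf c}$ have joint density at most $2^{O(d)}$. By Lemma B.2 with $b'=0$ and $b=\lceil\delta\ell\rceil$, the event that $t_{\mathbf c}(V)\ge\delta\ell$ for all $N$ vectors has measure at most

$$2^{\delta n\ell/4}\cdot2^{-\delta n\ell/2+o(n\ell)}=o(1).$$

There are $O(1)$ choices of $V$ and of the $N$ vectors. So outside a set of measure $o(1)$, each $V$ has depth at least $\delta\ell$ for fewer than $N$ vectors. By Lemma B.1, we may also require $\mathbf Z$ to be hidden for every vector.

For such a $\mathbf Z$, fewer than $K$ vectors violate the conclusion, so one of the $K$ bases contains none of them. Consequently, some fixed basis works on a set of measure at least $1/(2K)$. □

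### C.5. Proof of Lemma B.4

Let $P$ be $\pi_q$ conditioned on $\mathcal A$. In natural units, $\mathrm{KL}(P\|\pi_q)\le\ln(1/\delta)$. We generate $U_1,\dots,U_q$, each with law $P$, one worker at a time.

Let $\sigma_{a,j}$ be the probability under $P$ that $j\in U_a$, given the earlier choices for $U_a$. Place arcs of lengths $\sigma_{1,j},\dots,\sigma_{q,j}$ end to end on a circle of length one. Draw a fresh uniform point, and put $j$ in $U_a$ if the point lies in arc $a$. Each $U_a$ then has law $P$, and worker $j$ is uncovered with conditional probability $\zeta_j=(1-\sum_a\sigma_{a,j})_+$.

The relative entropy between Bernoulli laws satisfies $\mathrm{kl}(x\|y)\ge(y-x)_+^2/(2y)$. By the Cauchy–Schwarz inequality,

$$\sum_a\mathrm{kl}\big(\sigma_{a,j}\,\|\,\tfrac1q\big)\ge\frac q2\sum_a\big(\tfrac1q-\sigma_{a,j}\big)_+^2\ge\frac{\zeta_j^2}2 .$$

The chain rule now gives $\sum_j\mathbb E\zeta_j^2\le2q\ln(1/\delta)$. The expected number of uncovered workers is therefore $\sum_j\mathbb E\zeta_j\le\sqrt{2pq\ln(1/\delta)}$, and some outcome does no worse. □

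## D. Proof of Theorem 5.1

Constants here may depend on the fixed training problem. Let $\bar{\mathbf Z}$ be $\mathbf Z$ truncated to $\ell+O(1)$ bits, so that its trajectory $\mathbf X=(\mathbf x_1,\dots,\mathbf x_T)$ is within $\epsilon/2$ of the true one. Divide the samples of $\bar{\mathbf Z}$ evenly among the workers. In addition, store the code of Algorithm 1 for $\bar{\mathbf Z}$, with $k=p$ and an accuracy $\epsilon_0$ chosen below.

Write an SGD step on data $\mathbf Y$ as $\mathbf x_{t+1}=\Phi_t(\mathbf x_t;\mathbf Y)$. In the first round, Theorem 3.1 applied to the whole trajectory gives an estimate $\hat{\mathbf X}$ with error at most $\epsilon_0$. We set $\hat{\mathbf x}_0=\mathbf x_0$.

Suppose that an estimate with $\|\hat{\mathbf X}-\mathbf X\|\le1$ is known. Gradients add over samples, so one round on the uncoded data gives all the defects

$$\mathbf r_t=\Phi_t(\hat{\mathbf x}_t;\bar{\mathbf Z})-\hat{\mathbf x}_{t+1}.$$

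They satisfy $\|\mathbf r\|\le C_1\|\hat{\mathbf X}-\mathbf X\|$ for a constant $C_1\ge1$. If $\mathbf r=0$, the estimate is exact. Otherwise, define $\mathbf s_0=0$ and

$$\mathbf s_{t+1}=\Phi_t(\hat{\mathbf x}_t+\mathbf s_t;\mathbf Y)-\Phi_t(\hat{\mathbf x}_t;\mathbf Y)+\mathbf r_t .$$

At $\mathbf Y=\bar{\mathbf Z}$, induction on $t$ gives $\hat{\mathbf X}+\mathbf s=\mathbf X$.

As a function of $(\hat{\mathbf X},\mathbf r,\mathbf Y)$, the correction $\mathbf s$ is $C^{p+1}$ and vanishes at $\mathbf r=0$. On the relevant compact set, its $\mathbf Y$-derivatives of order at most $p$ are therefore $O(\|\mathbf r\|)$. So the map $\mathbf Y\mapsto\mathbf s/\|\mathbf r\|$ satisfies Assumption 1 with a constant $\Lambda$ that does not depend on $\hat{\mathbf X}$. We build the code for a $\Lambda$ that covers both this map and the first round.

One round of Algorithm 1 now gives the correction to within $\epsilon_0\|\mathbf r\|$. Every two rounds thus multiply the error by at most $C_1\epsilon_0$. With $\epsilon_0=(\epsilon/2)^{1/R}/C_1$, the error after $2R-1$ rounds is at most $\epsilon/2$. By (4), the code adds $(\ln p+2)/R+o(1)$ to the redundancy. □

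## E. Proof of Theorem 5.2

Take $B=2^{\lceil\ell/k+\log_2(4\Lambda)\rceil}$, keep $k$ digits of every entry, and set later digits to zero. Let $\mathbf v_0$ be the contribution of the first digit. For each $u\in\{1,2,4,\dots\}$ with $u<k$, the digits $u+1,\dots,2u$ form an integer vector $\mathbf A_u\in[0,B^u)^n$. Put $\mathbf v_u=B^{-2u}\mathbf A_u$, and put $\mathbf v_u=0$ for all other $u\ge1$. Lemma A.1 with $\theta=1/B$ gives

$$\|\mathcal T-G(\mathbf Z)\|\le2(2\Lambda/B)^k+\Lambda B^{-k}\le\tfrac34\epsilon .$$

Each coordinate of $\mathcal T$ is a polynomial in the entries of the $\mathbf A_u$, with coefficients determined by $G$ and $\mathbf v_0$. It has at most $(nk)^k$ monomials. Each has weight less than $k$, and hence value less than $B^k$. Round the coefficients to multiples of $1/L$, where $L=d(nk)^kB^{2k}$. The resulting vector $\tilde{\mathcal T}$ differs from $\mathcal T$ by at most $B^{-k}\le\epsilon/4$.

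The coordinates of $L\tilde{\mathcal T}$ are integer polynomials whose values on the data have magnitude at most $2L\Lambda$. By Chebyshev's bound on the number of primes in $(X,2X]$, there are $p$ distinct primes that exceed $(4L\Lambda)^{1/k}$ and have $O(b)$ bits each.

Worker $j$ stores $\mathbf v_0$ and the residues of the $\lceil\log_2k\rceil$ vectors $\mathbf A_u$ modulo its prime. It sends $L\tilde{\mathcal T}$ modulo that prime. By the Chinese remainder theorem, any $k$ replies determine $\tilde{\mathcal T}$. □
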